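# NEARLY IDEAL AUDITING OF MIXED SUM, MIN AND MAX QUERIES ON UNIFORM DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A statistical database that returns exact aggregates must deny some queries to protect individual tuples. Ideally it would deny the unsafe queries and answer all the others. Existing auditors with comparable privacy guarantees handle SUM queries or MIN/MAX queries, but not their combination, for which even exact disclosure is NP-hard to detect.

We introduce SEPARATE-AUDITING, a deterministic, simulatable, polynomial-time auditor for any mixture of SUM, MIN and MAX queries on independent uniform values. It protects every property of a tuple with prior probability at least $1/\gamma$, where $\gamma$ is at least logarithmic in the problem parameters. With high probability, no adaptive user changes the probability of such a property by more than a factor $e^{\lambda}$, for a given $\lambda\le1$. For any constant $\zeta>0$, a fixed workload is answered in full with high probability unless it has an inverse-polynomial chance of causing a change by a factor $e^{(1-\zeta)\lambda}$. The reason is a separation theorem: the three query types can be audited almost independently. Assuming that Learning With Errors is hard, we also show that no such auditor exists for MEDIAN queries, even with a polynomial gap between the two thresholds.

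## CHAPTER 1: INTRODUCTION

A statistical database (SDB) holds private values $x_1,\dots,x_n$ and accepts queries for an aggregate of a subset of them. An online auditor decides whether each query receives its exact answer or a denial. Partial disclosure occurs when the answers substantially change a user's belief about one value.

Motgi [1] observed that real workloads mix SUM with MIN and MAX, whereas the partial-disclosure auditors of [2] and [3] each handle one family. He described the ideal auditor, which denies exactly the unsafe queries, and set it aside because of the NP-hardness result of Chin [4]. He also proposed to divide aggregates into a MIN-like class and a SUM-like class, with MEDIAN in the latter.

The mixture is difficult for two reasons. First, the posterior is no longer supported on a convex body. It lies on exponentially many polytopes, one for each choice of the tuples that attain the reported extremes. Second, the query types interact. A user who has located many large tuples through MAX queries can hide a victim among them in a SUM query that looks harmless.

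We show that, for independent uniform values, the ideal auditor can nevertheless be approximated within any constant factor of its threshold, provided sufficiently rare properties are protected (Theorem 2). Privacy holds against adaptive, computationally unbounded users. Availability is measured on fixed query sequences, as in [1]. To our knowledge, this is the first efficient auditor for general mixtures that meets the privacy definition of [2], and no availability guarantee of this kind was known for SUM queries alone.

The proof has two main ideas. We exchange the values of two tuples, and repair all SUM answers by slightly moving tuples that no MIN or MAX query can see. We then bound the cost of the repair by a change of variables that remains injective when the queries are adaptive.

MEDIAN behaves differently. Under the Learning With Errors (LWE) assumption, its ideal auditor cannot be approximated even within a fixed polynomial factor (Theorem 3). Thus the computational dividing line puts SUM, MIN and MAX together, and MEDIAN apart.

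Chapter 2 reviews related work, and Chapter 3 defines the problem. Chapter 4 states the separation theorem, and Chapter 5 gives the lemmas behind it. Chapter 6 presents the algorithm and the main theorem. Chapter 7 treats MEDIAN, and Chapter 8 concludes. The longer proofs are in the appendices.

## CHAPTER 2: RELATED WORK

### 2.1. Exact Disclosure

Chin and Özsoyoğlu [5] audit real-valued SUM queries by linear algebra. The problem becomes intractable when SUM is combined with MAX [4], or when the data are Boolean [6]. These hardness results concern worst-case answers, and do not apply to histories kept far from disclosure. See [7] for a survey.

### 2.2. Simulatable Auditing

Kenthapadi, Mishra and Nissim [2] showed that denials can leak information. They introduced simulatable auditors, whose decisions the user can reproduce, and gave one for SUM queries on uniform data by sampling from a convex polytope. Nabar et al. [3] gave auditors for MAX queries and for bags of MAX and MIN queries. Our witness sets are their synopsis of the query history, and testing a query against the law of its possible answers follows [2, 3]. Neither auditor accepts both families.

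### 2.3. Entropy Auditing

The algorithm of [1] accepts mixtures under a mutual-information measure. It charges each MIN or MAX query the entropy of its answer, which gives no finite bound on the information in an exact real answer. Its availability is evaluated experimentally. The suggestion that the query types might be handled separately comes from that work.

### 2.4. Techniques

Deforming a configuration to respect hard constraints, and controlling the Jacobian, is a method from statistical physics [8, 9]. We also use the matrix Chernoff bound [10]. The attack in Chapter 7 embeds private information retrieval by homomorphic encryption [11], with Regev's cryptosystem [12], into MEDIAN queries.

## CHAPTER 3: PRELIMINARIES

### 3.1. Problem Specification

As in [2, 3], the values $x_1,\dots,x_n$ are independent and uniform on $[0,1]$. We ignore null events such as ties. In each of at most $T$ rounds, the user submits a query $q_t$, which names an aggregate function and a nonempty set $S\subseteq[n]$. The history $h_t$ lists the queries, answers and denials of the first $t$ rounds.

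The user may be adaptive, randomized and computationally unbounded. A *workload* is a sequence of queries fixed in advance. Until Chapter 7, the aggregates are SUM, MIN and MAX, and every decision of the auditor is a function of the earlier history and the new query.

### 3.2. Privacy and Query Availability Measures

Let $\pi_j$ be the posterior law of $x_j$ given the history $h$ and the user's coins. Write $|B|$ for the measure of a Borel set $B\subseteq[0,1]$.

**Definition 1.** *For $\gamma\ge2$, the level of disclosure is*
$$\Delta(h)=\max_j\ \sup_{|B|\ge1/\gamma}\left|\ln\frac{\pi_j(B)}{|B|}\right|. \tag{1}$$

The definition in [2] tests only the intervals of a grid, so (1) is stronger.

**Definition 2.** *An auditor is $(\lambda,\delta)$-private if $\Pr[\max_t\Delta(h_t)>\lambda]\le\delta$ for every user. A workload is $(\lambda,\delta)$-harmless if the same inequality holds when all its queries are answered.*

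Privacy also bounds the measure of [1]. If $\tilde x_j$ is $x_j$ rounded to between $2$ and $\gamma$ equal cells, then $I(\tilde x_j;h_T)/H(\tilde x_j)\le\lambda/\ln2+\delta$.

### 3.3. Problem Statement for Online Query Auditing

Fix $\lambda\in(0,1]$, $\delta\in(0,1/2]$ and a constant $\zeta\in(0,1)$. Put
$$L=\ln\frac{nT\gamma}{\lambda\delta}.$$

**Definition 3. (Problem Statement).** *For a constant $C=C(\zeta)$, the objectives are:*

- *Objective $O_1$: to be $(\lambda,\delta)$-private, and*
- *Objective $O_2$: to answer every $((1-\zeta)\lambda,e^{-CL})$-harmless workload in full, with probability at least $1-\delta$.*

When $T,\gamma,1/\lambda$ and $1/\delta$ are polynomial in $n$, the probability $e^{-CL}$ is inverse polynomial.

Until Chapter 7 we assume $\gamma\ge CL$. We use the parameters
$$\varepsilon=\kappa_0\zeta\lambda,\qquad H=C_0L,\qquad \tau=\frac{\kappa_1\varepsilon^2}{H},\qquad \eta=\frac{8\lambda}{\gamma}.$$
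Here $\kappa_0,\kappa_1$ are small absolute constants, and $C_0$ is large in terms of $\zeta$. We take $C$ large enough that
$$\rho:=\max(\tau,\eta)\le\kappa_1\varepsilon/H. \tag{2}$$
Constants in $O(\cdot)$ are absolute.

## CHAPTER 4: A SEPARATION SCHEME

We first summarize each query family on its own, and then show that the summaries remain valid in a mixture.

### 4.1. Auditing SUM Queries - Leverage

Let $P$ be the orthogonal projection onto the span of the indicator vectors of the answered SUM queries. The *leverage* of tuple $j$ is $P_{jj}$. Exact auditing [5] denies when a leverage would reach $1$. We deny when one would exceed $\tau$. This is necessary in the following sense.

**Lemma 1.** *(Large Leverage) Suppose that a history $h$ always contains the answers to a fixed set of SUM queries in which some leverage exceeds $\tau$. Then $\Pr[\Delta(h)>\lambda]\ge(\lambda^2/4)\,e^{-11\lambda^2/\tau}$.*

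*Proof.* Let $P$ belong to the fixed set, with $P_{jj}>\tau$. Put $\theta=8\lambda/P_{jj}$. Let $Z$ be $\exp(\theta\sum_iP_{ji}(x_i-\frac12))$, normalized to have mean one. It is a function of $h$. Since $1\le \mathbb Ee^{s(x_i-1/2)}\le e^{s^2/24}$ and $\sum_iP_{ji}^2=P_{jj}$,
$$\mathbb EZ^2\le e^{\theta^2P_{jj}/6}\le e^{11\lambda^2/\tau}.$$
Under the law weighted by $Z$, the density of $x_j$ is proportional to $e^{8\lambda x_j}$. Hence
$$\mathbb E\big[Z\,\pi_j([0,\tfrac12])\big]=(1+e^{4\lambda})^{-1}\le\tfrac12e^{-2\lambda}.$$
When $\Delta\le\lambda$, we have $\pi_j([0,\frac12])\ge\frac12e^{-\lambda}$. So $\mathbb E[Z;\Delta>\lambda]\ge1-e^{-\lambda}\ge\lambda/2$, and Cauchy-Schwarz finishes the proof. ∎

### 4.2. Auditing MIN/MAX Queries - Witness Sets

Let $u_j$ be the least answer to a MAX query containing $j$, or $1$ if there is none. Let $l_j$ be the greatest answer to a MIN query containing $j$, or $0$ if there is none. Each distinct MAX answer $a$ is the value of exactly one tuple, its *witness*. The witness belongs to
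$$W_a=\{j:\ u_j=a,\ \text{and $j$ lies in every MAX query with answer }a\}.$$
These sets are disjoint. MIN answers have their own witness sets, defined symmetrically. We approximate $\pi_j$ by
$$m_j=\text{Lebesgue measure on }(l_j,u_j)\ +\sum_{a:\,j\in W_a}\frac{\text{unit mass at }a}{|W_a|}.$$
The *score* $\sigma(h)$ is (1) with $m_j$ in place of $\pi_j$. Explicitly,
$$\sigma(h)=\max_j\max\Big\{\ln\Big(1+\gamma\!\!\sum_{a:\,j\in W_a}\!\frac1{|W_a|}\Big),\ -\ln\big(1-\gamma(l_j+1-u_j)\big)_+\Big\}. \tag{3}$$
A hypothetical answer that leaves a witness set empty has infinite score.

**Definition 4.** *A history is regular if*

- *R1. every leverage is at most $\tau$, and*
- *R2. every MAX answer exceeds $1-\eta$, every MIN answer is below $\eta$, and every witness set has at least $1/\eta$ elements.*

Every prefix of a regular history is regular.

**Lemma 2.** *If $\sigma(h)\le\lambda$ or $\Delta(h)\le\lambda$, then R2 holds.*

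*Proof.* Let $\nu$ be $m_j$ or $\pi_j$, respectively. For $|B|\le1/2$, choose a disjoint set $B_0$ of measure $1/\gamma$, and compare $\nu(B\cup B_0)$ with $\nu(B_0)$.

If $\nu(B)=0$, the comparison gives $|B|\le(e^{2\lambda}-1)/\gamma<\eta$. This proves the bounds on the answers. If $|B|=0$, it gives $\nu(B)\le(e^\lambda-e^{-\lambda})/\gamma<\eta$. Some $j\in W_a$ has $\nu(\{a\})\ge1/|W_a|$, which proves the bound on $|W_a|$. ∎

For a new MAX query on $S$, let $p^\circ$ be the law on $[0,1]$ with distribution function
$$p^\circ([0,v])=\prod_{\text{MAX answers }a>v}\Big(1-\frac{|W_a\cap S|}{|W_a|}\Big)\prod_{j\in S}\min\Big(1,\frac v{u_j}\Big). \tag{4}$$
This predicts the answer while ignoring all SUM and MIN answers. MIN queries are treated symmetrically.

### 4.3. Auditing Mixed Queries - Separation

**Theorem 1.** *(Separation) Under the assumptions of Chapter 3, fix any adaptive user and any round $t$. Except with probability $e^{-H/3}$, either $h_t$ is not regular or both of the following hold.*

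*(i) For every tuple $j$ and Borel set $B$,*
$$e^{-2\varepsilon}m_j(B)-e^{-H/2}\le\pi_j(B)\le e^{2\varepsilon}m_j(B)+e^{-H/2}.$$
*In particular, $|\Delta(h_t)-\sigma(h_t)|\le3\varepsilon$ if either quantity is at most $2$.*

*(ii) If $q_{t+1}$ is a MAX query and $p$ is the posterior law of its true answer, then every Borel set $E\supseteq[0,1-\eta]$ satisfies*
$$p(E)\le e^{H/100}\sqrt{p^\circ(E)}+e^{-H/5},\qquad p^\circ(E)\le e^{H/100}\sqrt{p(E)}+e^{-H/5}.$$
*The symmetric statement holds for MIN.*

The proof is in Appendix C. Note that $m_j$ and $p^\circ$ do not use the SUM answers, although a regular history can contain about $\tau n$ independent ones.

## CHAPTER 5: DETAILS OF MIXED AUDITING

### 5.1. Exchanging Two Tuples

Fix the user's coins and a round $t$, so that $h=h_t$ is a function of $x$. Add an independent uniform dummy value $x_0$ that belongs to no query.

Choose a set $R\subseteq[n]$ of tuples to be used for repairs. The *masked data* $\omega(x)$ are obtained by replacing $x_i$ with the symbol $*$ whenever $i\in R$ and $x_i\in(\frac14,\frac34)$. Only masked values will be moved in a repair.

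We need to measure whether enough masked values are available. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac13,\frac23]$ and vanishes outside $(\frac14,\frac34)$. For each $P$, fix a matrix $A$ with orthonormal rows and $A^\top A=P$. Denote its columns by $v_i$, and put $v_0=0$. Define the block-diagonal matrices
$$M_i=v_iv_i^\top\ \oplus\ \operatorname{diag}_a\Big(\frac{\mathbf 1[i\in W_a]}{|W_a|}\Big).$$
Their dimension is at most $T$, and $\sum_iM_i=I$. On regular histories, $\|M_i\|\le\rho$. Put
$$\Gamma=\lambda_{\min}\Big(\sum_{i\in R}\psi(x_i)M_i\Big),\qquad \chi=\mathbf 1[h\text{ regular}]\,\exp\big(-40H(\tfrac1{20}-\Gamma)_+\big),$$
with $\Gamma=1$ if nothing has been answered. Write $\mathbb E_\chi[f]=\mathbb E[\chi f]$. Observe that
$$\Gamma\le1/40\quad\Longrightarrow\quad\chi\le e^{-H}. \tag{5}$$

**Lemma 3.** *(Exchange) Let $j\ne k$ lie in $\{0,\dots,n\}$, and let $x^{jk}$ be $x$ with these two coordinates exchanged. Let $\mathcal A$ be the event that $x^{jk}$ gives the same answers as $x$ to the MIN and MAX queries answered in $h$. For every measurable $f$ with values in $[0,1]$,*
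$$\mathbb E_\chi\big[\mathbf 1_{\mathcal A}\,f(h,\omega(x^{jk}))\big]\le e^{\varepsilon}\,\mathbb E_\chi\big[f(h,\omega(x))\big]+3e^{-H}.$$

See Appendix A for the proof. Intuitively, an exchange that the MIN and MAX answers permit is almost invisible to the SUM answers.

### 5.2. Consequences of Exchange

From now on, $\xi$ denotes any error of size $O((nT)^{O(1)}e^{-H})$. Let $N_j$ be the event that $j$ is not a witness, and let $\omega_{-j}$ omit coordinates $j$ and $0$.

**Lemma 4.** *Let $f$ and $g$ take values in $[0,1]$.*

*(a) (Resampling) Let $f(s)=f(h,\omega_{-j},s)$, constant on $(\frac14,\frac34)$ if $j\in R$. Let $\bar f$ be its average over $(l_j,u_j)$. Each of $\mathbb E_\chi[f(x_j);N_j]$ and $\mathbb E_\chi[\bar f;N_j]$ is at most $e^\varepsilon$ times the other, plus $\xi$.*

*(b) (Eviction) Suppose that $g(h,\omega)$ is unchanged when $j$ is a MAX witness and is exchanged with a masked tuple. Then*
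$$\mathbb E_\chi[g;\ j\text{ is a MAX witness}]\le O(\eta)\,\mathbb E_\chi[g]+\xi.$$
*The same holds for MIN witnesses.*

**Lemma 5.** *(Repairs Are Available) If $R$ is a uniformly random subset of $[n]$, independent of $x$, then $\Pr[h\text{ regular},\ \chi<1]\le\xi$.*

See Appendix B for both proofs. Lemma 5 has to avoid a circularity: repairs require well-spread masked values, and we prove that values are well spread by making repairs. We therefore use $R$ in one round to control its complement in the next.

## CHAPTER 6: ALGORITHM SEPARATE-AUDITING

### 6.1. Detailed Algorithm

Put $\lambda_1=(1-\zeta/2)\lambda$.

**Algorithm 1** SEPARATE-AUDITING

1. Receive a query $q$.
2. **If** $q$ is a SUM query, compute the leverages with $q$ included. Answer $q$ iff they are all at most $\tau$.
3. **If** $q$ is a MAX or MIN query, compute the set $E$ of answers that would give a score above $\lambda_1$. Answer $q$ iff $p^\circ(E)\le e^{-H/10}$.
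4. Update the history and go to Step 1.

### 6.2. Privacy, Availability and Efficiency

**Theorem 2.** *(Main Theorem) For every $\zeta\in(0,1)$ there is a constant $C$ with the following property. Let the values be independent and uniform on $[0,1]$, and let $\lambda\le1$, $\delta\le1/2$ and $\gamma\ge CL$. Then Algorithm 1 is a deterministic, simulatable, polynomial-time auditor for SUM, MIN and MAX queries, and:*

*(a) It is $(\lambda,\delta)$-private against every adaptive user.*

*(b) For every workload and round $t$,*
$$\Pr[q_t\text{ is denied}]\le e^{CL}r_t+\delta/(2T),$$
*where $r_t$ is the probability that $\Delta>(1-\zeta)\lambda$ when the auditor runs for $t-1$ rounds and $q_t$ is then answered regardless.*

*(c) It answers every $((1-\zeta)\lambda,e^{-CL})$-harmless workload in full with probability at least $1-\delta$.*

*Proof.* The algorithm reads only the history and the new query, so it is simulatable. We may assume $4\varepsilon\le\zeta\lambda/2$. By (3), the set $E$ for a MAX query contains $[0,1-\eta]$, so Theorem 1(ii) applies to it. MIN is symmetric.

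*Privacy.* R1 always holds. Suppose that the score first exceeds $\lambda_1$ in round $t$. Then $h_{t-1}$ is regular by Lemma 2, and an accepted query has its answer in $E$. By Theorem 1(ii), this has probability at most
$$e^{-H/3}+e^{H/100-H/20}+e^{-H/5}\le e^{-H/30}.$$
Now apply Theorem 1(i). Except with probability $2Te^{-H/30}$, all histories are regular and have $\Delta\le\lambda_1+3\varepsilon\le\lambda$. For large $C_0$, this failure probability is at most $\delta/(4T)$.

*Availability.* On a workload, the decisions about SUM queries do not depend on the data. If a SUM query $q_t$ is denied, Lemma 1 gives $r_t\ge e^{-C'L}$ for some $C'=C'(\zeta)$.

Suppose that a MIN or MAX query is denied at a regular history where Theorem 1(ii) holds. Then
$$p(E)\ge e^{-H/50}\big(e^{-H/10}-e^{-H/5}\big)^2\ge e^{-H/4}.$$
Consider the interaction that answers it regardless, and an answer in $E$. If the new history violates R2, then $\Delta>\lambda$ by Lemma 2. Otherwise it is regular, and Theorem 1(i) gives $\Delta>\lambda_1-3\varepsilon$ outside an event of probability $e^{-H/3}$. Therefore
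$$\Pr[q_t\text{ is denied}]\le e^{H/4}(r_t+e^{-H/3})+e^{-H/3}+\delta/(4T).$$
This proves (b).

For (c), apply the same two arguments to the event that the *first* denial occurs in round $t$. On this event, answering $q_t$ regardless produces the unaudited history. So the event has probability at most $e^{C''L}e^{-CL}+\delta/(2T)$, where $C''$ depends only on $\zeta$. Take $C$ large and sum over $t$.

*Efficiency.* Step 2 is rational linear algebra. In Step 3, the new witness sets are constant while the answer ranges between consecutive earlier answers of its type, and (3) is monotone there. Thus $E$ consists of $O(T)$ explicit intervals and points, and (4) gives its probability.

Exact real arithmetic is not needed. It suffices to read $O(H)$ digits of each answer, which distinguish all distinct values except with probability $e^{-H}$. These digits give the score threshold within $\varepsilon$ and $p^\circ(E)$ within $e^{-H}$. The inequalities above tolerate both errors. ∎

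## CHAPTER 7: AUDITING MEDIAN QUERIES

The MEDIAN of $k$ values is the $\lceil k/2\rceil$-th smallest. We use the following form of the LWE assumption [12, 13].

**Assumption (LWE).** *Let $Q$ be the least power of two with $Q\ge d^6$. Let $s,a_0,\dots,a_{d^3}$ be independent and uniform in $\mathbb Z_Q^d$, and let the $e_j$ be independent discrete Gaussians of width $d^{3/4}$. No probabilistic polynomial-time algorithm distinguishes the pairs $(a_j,\langle a_j,s\rangle+e_j\bmod Q)$ from uniform pairs with constant advantage for all large $d$.*

**Theorem 3.** *(MEDIAN Is Hard) Assume LWE. Let the values be independent and uniform on $[0,1]$, and let $c=1/1000$, $T=n$ and $2\le\gamma\le n^c$. No probabilistic polynomial-time auditor for MEDIAN queries, even one that reads the data, has both of the following properties for all large $n$:*

- *it is $(1,1/4)$-private, and*
- *it answers every $(n^{-c},e^{-n^c})$-harmless workload in full with probability at least $3/4$.*

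The proof is in Appendix D. By contrast, Theorem 2 with $\gamma=n^c$ gives both properties for mixed SUM, MIN and MAX queries.

The intuition is that adding a small set to a very large one shifts the rank of the median by the small set's imbalance around $1/2$. MEDIAN queries therefore return exact counts. Exact counts can carry out a homomorphic computation on ciphertexts that look random to the auditor.

## CHAPTER 8: FINAL REMARKS

For independent uniform values, arbitrary mixtures of SUM, MIN and MAX admit an efficient auditor whose threshold is arbitrarily close to that of the ideal auditor. It never computes the mixed posterior. Under LWE, MEDIAN admits no comparable auditor.

The positive result has limits. It requires $\gamma\ge CL$. For smaller $\gamma$ one keeps privacy by running it with a larger value, but availability then refers to that larger value. Harmlessness is required with failure probability $e^{-CL}$, which is smaller than $\delta$. For a workload that is not harmless, part (b) justifies the individual denials, but we do not claim that the number of answers is maximal. The constants have not been optimized. Other priors, and availability for adaptive users, remain open.

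## APPENDIX A: PROOF OF LEMMA 3

*The repair.* First fix a matrix $A$ satisfying R1. Put $R'=R\setminus\{j,k\}$ and $w=e_j-e_k$, the difference of two coordinate vectors. Define
$$\Psi=\operatorname{diag}\big(\mathbf 1_{R'}(i)\psi(x_i)\big),\qquad G=A\Psi A^\top,\qquad K=A^\top G^{-1}A,\qquad V(x)=\Psi Kw.$$
If no SUM query was answered, take $V=0$. We have $AV=Aw$. The field $V$ does not depend on $x_j$ or $x_k$, and vanishes in those coordinates.

Wherever $G\succeq I/160$, we have $0\preceq K\preceq160P$. Thus $\beta=Kw$ satisfies $\|\beta\|_\infty=O(\tau)$ and $\|\beta\|_2^2\le160\,w^\top Kw=O(\tau)$. Differentiation gives
$$DV=(I-\Psi K)\operatorname{diag}\big(\mathbf 1_{R'}(i)\psi'(x_i)\beta_i\big).$$
Hence $\|DV\|=O(\tau)$ and $\|DV\|_F^2=O(\tau)$.

Let $\Omega=\{x:G\succ I/80\}$ and $|\theta|\le\sqrt{H/\tau}$. Then $|\theta|\tau\le\sqrt{\kappa_1}\,\varepsilon$ is small. On $\Omega$, the map $x\mapsto x+\theta V(x)$ has three properties.

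**F1.** *It moves only masked values, and they stay in $(\frac14,\frac34)$.* Indeed, $|\theta V_i|=O(|\theta|\tau)\psi(x_i)$, and $\psi$ is Lipschitz and vanishes outside that interval. So the map preserves the MIN and MAX answers of a regular history.

**F2.** *It is injective.* Two points $x,x'$ with the same image satisfy $\|x-x'\|_\infty=O(|\theta|\tau)$. Since $AA^\top=I$, we have $G\succeq I/160$ on the segment between them. Then $\|x-x'\|_2\le O(|\theta|\tau)\|x-x'\|_2$, so $x=x'$.

**F3.** *Its Jacobian is at least $\exp(\theta\operatorname{div}V-O(\theta^2\tau))$.* This follows from $|\ln\det(I+M)-\operatorname{tr}M|\le\|M\|_F^2$ for $\|M\|\le1/2$.

*The divergence under adaptivity.* Now let $A$ be the matrix of the actual history $h(x)$. It takes finitely many values, and derivatives are always taken with $A$ held fixed. Let $\mathcal X$ be the set of $x$ for which $h(x)$ is regular and $x\in\Omega$.

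We claim that $x\mapsto x+\theta V(x)$ is injective on all of $\mathcal X$. Let $z$ be the image of $x$. Each SUM answer in $h(x)$ is the answer to that query on $z-\theta w$, because $AV=Aw$. Each MIN or MAX answer is the answer on $z$, by F1. By induction on the rounds, two points with image $z$ have the same queries, decisions and answers. They therefore have the same $A$, and coincide by F2.

The image lies in the unit cube. Changing variables on each of the finitely many pieces gives
$$\mathbb E\big[\mathbf 1_{\mathcal X}\exp(\theta\operatorname{div}V-O(\theta^2\tau))\big]\le1.$$
Take $\theta=\pm\sqrt{H/\tau}$ and apply Markov's inequality. Outside a subset of $\mathcal X$ of probability $2e^{-H}$,
$$|\operatorname{div}V|=O(\sqrt{H\tau}). \tag{6}$$

*The exchange.* On the part of $\mathcal X\cap\mathcal A$ where (6) holds, define
$$\Phi(x)=x^{jk}+(x_j-x_k)V(x).$$
Since $x^{jk}=x-(x_j-x_k)w$, the map preserves all SUM answers. It preserves the other answers by $\mathcal A$ and F1. Hence $h(\Phi(x))=h(x)$ and $\omega(\Phi(x))=\omega(x^{jk})$.

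The image determines $h$, $x_j$ and $x_k$, so $\Phi$ is injective by F2. Its derivative is block triangular. By F3 and (6), its absolute Jacobian is at least $\exp(-O(\sqrt{H\tau}))$.

The exchange changes $\Gamma$ by at most $2\rho$. The repair changes each $\psi(x_i)$ by $O(\tau)$, and so changes $\Gamma$ by $O(\tau)$, because $\sum_iM_i=I$. Thus $\chi(x)\le e^{O(H\rho)}\chi(\Phi(x))$.

By (2), the total loss $\exp(O(\sqrt{H\tau}+H\rho))$ is at most $e^\varepsilon$. A change of variables gives the main term of the lemma. The failure of (6) contributes $2e^{-H}$. A point outside $\mathcal X$ with a regular history has $\Gamma\le1/80+2\tau\le1/40$, so these points contribute at most $e^{-H}$ by (5). ∎

## APPENDIX B: PROOFS OF LEMMAS 4 AND 5

We use the following fact about regular histories, and its counterpart for MIN.

**F4.** *If $j$ is the witness of a MAX answer $a$, $k\in W_a\setminus\{j\}$ and $x_k\ge\eta$, then $\mathcal A$ holds.* Both values exceed all MIN answers. Both tuples have upper bound $a$ and lie in every MAX query with answer $a$. Neither is the witness of another answer.

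*Proof of Lemma 4.* (a) The event $N_j$ says that every MIN and MAX answer is attained in $[n]\setminus\{j\}$. On regular histories it is therefore determined by $(h,\omega_{-j})$. On this event, exchanging $j$ and $0$ is permitted whenever $x_0\in(l_j,u_j)$. Apply Lemma 3 to
$$\frac{\mathbf 1_{N_j}\,\mathbf 1[x_0,x_j\in(l_j,u_j)]\,f(x_j)}{2(u_j-l_j)},$$
and then to the same expression with $f(x_0)$. Both lie in $[0,1]$ on regular histories. Integrating out the independent value $x_0$ gives the two inequalities.

(b) Put $a=u_j$. For each $k\in R\setminus\{j\}$, apply Lemma 3 to $g\,\mathbf 1[j,k\in W_a,\ x_k=a]/|W_a|$, and sum over $k$. The right sides total at most $e^\varepsilon\eta\,\mathbb E_\chi[g]+\xi$.

The fraction of $W_a$ that is masked is at least $\Gamma$. By F4 and (5), the left sides total at least
$$\mathbb E_\chi[g\Gamma;\ x_j=a]\ge\tfrac1{40}\big(\mathbb E_\chi[g;\ x_j=a]-e^{-H}\big).\qquad∎$$

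*Proof of Lemma 5.* The matrix Chernoff bound [10] states the following. Let $Y_i$ be independent positive semidefinite matrices of dimension at most $T$, with $\|Y_i\|\le\rho$ and $\sum_i\mathbb EY_i=\mu I$. Then
$$\Pr\Big[\lambda_{\min}\Big(\sum_iY_i\Big)\le\mu/2\Big]\le Te^{-\mu/(8\rho)}. \tag{7}$$

Write $\chi_{t,R}$ to show the dependence on $t$ and $R$, and first fix both. For $i\notin R$, put $b_i=\mathbf 1[x_i\in[\frac13,\frac23]]\le\psi(x_i)$. If $g\in[0,1]$ depends on $h_t$ and the earlier $b$'s, Lemma 4 gives
$$\mathbb E_\chi[gb_i]\ge\tfrac13e^{-\varepsilon}\,\mathbb E_\chi[g;N_i]-\xi\ge\tfrac14\mathbb E_\chi[g]-\xi.$$
Let $g$ indicate that the conditional probability of $b_i=1$, under the weighted measure, is below $1/5$. It follows that $\mathbb E_\chi[g]\le\xi$.

We can therefore construct, sequentially, independent Bernoulli$(1/5)$ variables $b_i'$, independent of $h_t$, with $b_i'\le b_i$ for all $i\notin R$ outside weighted mass $\xi$. To do so, thin $b_i$ when its conditional probability is at least $1/5$, and use a fresh coin otherwise.

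Given $h_t$, the next query and decision are determined. The matrices $(M_i')$ of $h_{t+1}$ then have at most $2T+1$ possible values. This is because witness sets depend only on how the new answer compares with the earlier answers of its type. Keep the possibilities that can arise from a regular history.

Now average over $R$. For every $R$, the weighted law of $h_t$ is dominated by its true law, which does not depend on $R$. For fixed $h_t$ and random $R$, the variables $\mathbf 1[i\notin R]\,b_i'$ are independent Bernoulli$(1/10)$. Apply (7) to each possible family $(M_i')$. By (2),
$$\Pr\big[\chi_{t,R}=1,\ h_{t+1}\text{ regular},\ \chi_{t+1,[n]\setminus R}<1\big]\le\xi+(2T+1)Te^{-1/(80\rho)}\le\xi.$$

The complement of $R$ is also uniformly random, and prefixes of regular histories are regular. So the probability in the lemma increases by at most $\xi$ per round, with a bound that does not depend on the round. It is zero at $t=0$. ∎

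## APPENDIX C: PROOF OF THEOREM 1

By Lemma 5, we can fix $R$ with $\Pr[h\text{ regular},\chi<1]\le\xi$. By doubling the error, we can also make $R$ omit any prescribed tuple. Lemmas 3 and 4 then hold, with error $\xi$, for $\mathbb E_r[f]:=\mathbb E[f;\ h\text{ regular}]$.

Let $\nu$ be a measure determined by $h$. Say that $Y$ is *nearly $\nu$ given $Z$* if, for all $f\in[0,1]$, each of
$$\mathbb E_r[f(h,Z,Y)]\qquad\text{and}\qquad\mathbb E_r\Big[\int f(h,Z,y)\,\nu(dy)\Big]$$
is at most $e^{2\varepsilon}$ times the other, plus $\xi$. Choosing indicators for $f$ gives the following consequence.

**F5.** *The expected mass by which the conditional law of $Y$ exceeds $e^{2\varepsilon}\nu$, or falls short of $e^{-2\varepsilon}\nu$, is at most $\xi$.*

Below, factors $1\pm O(\eta)$ are absorbed using (2). Write $s^+=s\,\mathbf 1[s>1-\eta]$.

*Step 1: low values are unlikely.* Let $g\in[0,1]$ depend on $h$ and $(x_i^+)_{i\ge1}$. We claim that
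$$\mathbb E_r[g;\ x_k<\eta]\le O(\eta)\,\mathbb E_r[g]+\xi. \tag{8}$$
The part where $k$ is a MIN witness is bounded by Lemma 4(b). For the rest, let $g_0$ be $g$ with $x_k^+$ set to zero. Two uses of Lemma 4(a) give
$$\mathbb E_r[g;N_k,x_k<\eta]\le3\eta\,\mathbb E_r[g_0;N_k]+\xi\le6\eta\,\mathbb E_r[g;N_k,x_k\le1-\eta]+\xi.$$

*Step 2: witnesses are nearly uniform.* Order the distinct MAX answers by first appearance, and let $a$ be the one in a given position. Let $g\in[0,1]$ depend on $h$ and the identities of the other MAX witnesses, and vanish unless $j,k\in W_a$. By (8), F4 and Lemma 3,
$$(1-O(\eta))\,\mathbb E_r[g;x_j=a]\le\mathbb E_r[g;x_j=a,x_k\ge\eta]+\xi\le e^\varepsilon\,\mathbb E_r[g;x_k=a]+\xi.$$
Average over $k\in W_a$ for an upper bound, and over $j\in W_a$ for a lower bound. The witness of $a$ is thus nearly uniform on $W_a$, given the other MAX witnesses. The same holds for MIN.

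*Step 3: part (i).* Take $j\notin R$ and $f=f(h,s)$. Lemma 4(a) compares $\mathbb E_r[f(x_j);N_j]$ with $\mathbb E_r[\bar f;N_j]$. Lemma 4(b) removes the restriction to $N_j$ at the cost of a factor $1-O(\eta)$. Also, $u_j-l_j=1-O(\eta)$. Step 2 gives the atoms. Hence $x_j$ is nearly $m_j$.

By F5 and Markov's inequality, the displayed bounds in (i) hold for all $j$ except with probability $\xi e^{H/2}\le e^{-H/3}/2$. If $\Delta$ or $\sigma$ is at most $2$, the corresponding measure gives every tested set mass at least $e^{-2}/\gamma$. The additive error then costs at most a further factor $e^\varepsilon$.

*Step 4: representing the next answer.* Let the next query be MAX on $S$. Define the following variables, in this order.

- For each earlier MAX answer $a$, let $X_a=a$ if its witness is in $S$, and $X_a=0$ otherwise. Let $\nu_a$ be its law when the witness is uniform on $W_a$.
- For each $j\in S$, let $\nu_j$ be the law of $U^+$ for $U$ uniform on $(0,u_j)$. Put $X_j=x_j^+$, unless $j$ is a MAX witness. In that case draw $X_j$ independently from $\nu_j$.

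If the true answer is $F$, the maximum of these variables is $F^+$. The extra draws do not affect it, because a draw for the witness of $a$ is below $X_a=a$. If the variables were independent with laws $\nu_k$, their maximum would have the law of $F^+$ under (4).

Each $X_k$ is nearly $\nu_k$ given its predecessors. For $X_a$, this is Step 2. For $X_j$, condition also on the identities of all MAX witnesses, and suppose that $j$ is not among them. Lemma 4(a) applies on $N_j$. Replacing $(l_j,u_j)$ by $(0,u_j)$ changes the law of $U^+$ by a factor $1\pm O(\eta)$. By Lemma 4(b), the case where $j$ is a MIN witness has relative weight $O(\eta)$. It contributes only to the atom at zero, whose $\nu_j$-mass is $1-O(\eta)$.

Clip each conditional law to lie between $e^{-2\varepsilon}\nu_k$ and $e^{2\varepsilon}\nu_k$, and restore its total mass within those bounds. By F5, sequential coupling and Markov's inequality, this changes the joint law given $h$ by at most $e^{-H/2}$ in total variation, except with probability $e^{-H/3}/2$. Fix a remaining regular history. Call the modified law $\mathbb P'$ and the product law $\mathbb P^\circ$.

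*Step 5: part (ii).* Let $p_k$ be the $\nu_k$-probability of a nonzero value. If $\sum_kp_k>H+1$, replace all values below a threshold by zero, choosing the threshold so that the new sum lies in $[H,H+1]$. This is possible because the nonzero atoms are at distinct points.

The bounds on the conditional laws survive this truncation, by averaging. Truncation changes the maximum only if all truncated variables vanish. Under either law, this has probability at most $\exp(-e^{-2\varepsilon}H)\le e^{-H/2}$.

Now $\sum_kp_k\le H+1$. The $\chi^2$-divergence between the $k$-th conditional law and its reference is $O(\varepsilon^2p_k)$, in either direction. This is immediate for the nonzero values. At zero, the two masses differ by $O(\varepsilon)\min(p_k,1-p_k)$, which gives the same bound.

Multiplying conditional second moments, both likelihood ratios of the truncated sequence have second moment at most $\exp(O(\varepsilon^2H))\le e^{H/50}$. Let $\mathcal E$ be the event that the maximum lies in $E$. Cauchy-Schwarz gives
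$$\mathbb P'(\mathcal E)\le e^{H/100}\sqrt{\mathbb P^\circ(\mathcal E)}+e^{-H/2},$$
and the same inequality with the two laws exchanged.

Since $E\supseteq[0,1-\eta]$, we have $F\in E$ iff $F^+\in E$. So $\mathbb P^\circ(\mathcal E)=p^\circ(E)$ and $|\mathbb P'(\mathcal E)-p(E)|\le e^{-H/2}$. Part (ii) follows. ∎

## APPENDIX D: PROOF OF THEOREM 3

*The workload.* Put $N=d^3$, $D=2d^4$ and $m=(d+1)\log_2Q$. The database consists of a target $x_*$ and the following disjoint classes:

- classes $C_0,\dots,C_N$ of $d$ tuples each,
- classes $U_1,\dots,U_{D^2}$ of $4D^2$ tuples each, and
- a base class $Z$ of $2D^{20}+1$ tuples.

Thus $n=\Theta(d^{80})$. Given columns $c_0,\dots,c_N\in\{0,1\}^m$, let $S_r$ be the union of the classes $C_j$ with $c_j(r)=1$, together with the target if $c_0(r)=1$. Note that $|S_r|\le D$. The workload asks for the MEDIAN of $Z$, of $Z\cup C_0$, of each $Z\cup U_i$, and of each $Z\cup S_r$.

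Let $z_i$ be the order statistics of $Z$, indexed so that $z_0$ is its median. Let $J=[\frac12-D^{-5},\frac12+D^{-5}]$. Call an event *rare* if its probability is $e^{-\Omega(\sqrt d)}$. By Hoeffding's inequality, outside a rare event, all $z_i$ with $|i|\le4D^2$ lie in $J$. All answers then lie in $J$.

*Random columns are harmless.* We show this for a $1-o(1)$ fraction of the choices of columns.

When all answers lie in $J$, moving a value within the region left of $J$ does not change the history. The posterior is therefore uniform within that region, and likewise on the right. It suffices to show that, outside a rare event, each side has posterior probability $\frac12\pm O(d^{-1/4})$ for every tuple. This gives $\Delta=O(\gamma d^{-1/4})\le n^{-c}$, with failure probability below $e^{-n^c}$.

We may reveal extra information when proving these estimates. Averaging and Markov's inequality then give them for the history and all its prefixes.

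For a tuple in a class, reveal how many members of the class lie on each side of $J$. The members are exchangeable, so Hoeffding's inequality gives the estimate. Only the target remains.

First, let $\mu$ be the answer for $Z\cup C_0$. Consider the tuples of $C_0\cup\{*\}$ that lie strictly on the same side of $\mu$ as the target. Permuting their values changes no answer. Reveal this set and all the data up to that permutation. Outside a rare event, the set has at least $d/3$ members, of which $O(d^{3/4})$ have values in $J$. So the posterior probability that $x_*\in J$ is $O(d^{-1/4})$.

Next, suppose $x_*\notin J$. In each of $C_1,\dots,C_N$, designate the first tuple outside $J$. It exists outside a rare event. Reveal all values except the designated ones and the target. The indicators $s_*,s_1,\dots,s_N$ that these lie left of $J$ are independent fair bits. The history is a function of the revealed values and $s_*c_0+\sum_js_jc_j$.

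Split $[N]$ into $d$ groups of size $d^2$, and let $Y_g=\sum_{j\in g}s_jc_j$. For fixed columns, the informations that $s_*c_0+Y_g$ gives about its $d^2+1$ independent bits sum to at most its entropy. By symmetry over uniform columns,
$$\mathbb E\,I(s_*;\ s_*c_0+Y_g)\le\frac{m\ln(d^2+2)}{d^2+1}=o(1).$$
By Pinsker's and Markov's inequalities, a $1-o(1)$ fraction of the choices of columns have at least $d/2$ groups for which $Y_g$ and $Y_g+c_0$ are within total variation $1/2$. Fix such columns.

For such a group, let $p$ be the mass function of $Y_g$, and put $\nu(y)=\min(p(y),p(y+c_0))$. Then $\nu$ has mass at least $1/2$, and
$$p(y)\ge\tfrac12\big(\nu(y)+\nu(y-c_0)\big).$$
We can thus generate $Y_g$ so that, with probability at least $1/2$, it has the form $Y_g'+s_g'c_0$ with an independent fair bit $s_g'$. Outside a rare event, at least $d/8$ groups take this form.

Reveal which groups do, their $Y_g'$, all other $Y_g$, and the total $s_*+\sum_gs_g'$. These determine the history. Now $s_*$ is one of at least $d/8$ exchangeable fair bits with a known sum. Its posterior mean is $\frac12\pm O(d^{-1/4})$ outside a rare event. This completes the proof of harmlessness.

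*Encrypted columns disclose the target.* The user generates LWE samples with secret $s$, and lets $c_j$ list the binary digits of
$$\Big(a_j,\ \langle a_j,s\rangle+e_j+\tfrac Q2\mathbf 1[j=0]\Big)\bmod Q.$$
With probability $1-O(1/D)$, no tuple outside $Z$ lies in $J$. Each query $Z\cup U$ then returns $z_i$ with $i=\lfloor|U|/2\rfloor-\ell(U)$, where $\ell(U)$ counts the values in $U$ below $1/2$.

Each class $U_k$ produces any given index in $[-D,D]$ with probability $\Omega(1/D)$. With probability $1-o(1)$, the $D^2$ classes produce all these indices. By sorting the distinct answers around $z_0$, the user then learns $\ell(C_0)$ and every $\ell(S_r)$.

Put $n_j=\ell(C_j)$ for $j\ge1$, and $n_0=\ell(C_0)+\mathbf 1[x_*<\frac12]$. The user knows $\sum_jn_jc_j$. Recombining the digits and using $s$ gives
$$\tfrac Q2\,n_0+\sum_jn_je_j\pmod Q.$$
With probability $1-o(1)$, all $|e_j|\le d$, so the error is at most $Dd<Q/4$. The user learns the parity of $n_0$, and hence whether $x_*<1/2$. Thus the probability that all queries are answered and the user's guess is wrong is $o(1)$.

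*The contradiction.* Suppose that an auditor has both properties. With uniform columns, it answers everything with probability at least $3/4-o(1)$.

A distinguisher can take its input pairs, add $Q/2$ to the last coordinate of pair $0$, build the workload, sample a database and run the auditor. Uniform pairs give uniform columns, and LWE pairs give encrypted columns. By the assumption, for infinitely many $d$ the auditor answers the encrypted workload in full with probability at least $2/3$.

By privacy, with probability at least $5/12$ everything is answered and $\Delta\le1$. Given any such view, every guess of whether $x_*<1/2$ is wrong with probability at least $1/(2e)$. This contradicts the $o(1)$ bound. ∎
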